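\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dt}{\Delta t}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon_{\mathcal{T}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\rd}{round}

\begin{document}

\title[Sharp cardinality estimates for pruned trees]{Sharp cardinality estimates for cost-independent pruning of the tree structure algorithm with single-input linear dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

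\begin{abstract}
The tree structure algorithm solves a finite horizon control problem by Dynamic Programming on the tree of all Euler trajectories, and it is affordable only after pruning. We determine how far nodes can be merged when the dynamics is $\dot y=Ay+Bu$, the control is scalar with finitely many values, and the same tree has to serve for all Lipschitz costs. Let $N$ be the number of time steps, $r=\rank[B,AB,\dots]$ and $r'=\rank[AB,A^2B,\dots]$. For a fixed system and a fixed equispaced control set, the smallest tree which retains first order accuracy has cardinality of exact order
\[
N^{\,r+1+H_{r'}},\qquad H_{r'}=1+\tfrac12+\dots+\tfrac1{r'} .
\]
The lower bound holds for every merging rule. It shows that the quadratic bound stated by Saluzzi, Alla and Falcone fails for large $N$ whenever $AB\neq0$. The upper bound is attained by an explicit rule which computes no distances between nodes. We also treat all sufficiently small accuracies $\delta\gtrsim1/N$, and arbitrary finite control sets, for which the answer depends on Diophantine properties of the control values.
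\end{abstract}

\maketitle

\section{Introduction}

Dynamic Programming (DP) reduces an optimal control problem to the computation of its value function, which solves a Hamilton--Jacobi--Bellman equation in the viscosity sense \cite{BCD}. The standard schemes for this equation work on a grid in the state space \cite{FF}, and the size of the grid confines them to low dimensions.

The tree structure algorithm (TSA) of Alla, Falcone and Saluzzi \cite{AFS} replaces the grid by the tree of all discrete trajectories issued from the initial state. It has been combined with model reduction \cite{AS,KS} and adapted to state constraints \cite{AFSc}. With $M$ controls and $N$ steps of length $\dt$ the tree has $M^N$ leaves, so nodes of the same level are merged when they are closer than a tolerance $\ep$. Saluzzi, Alla and Falcone \cite{SAF} proved that $\ep=O(\dt^2)$ changes the value by $O(\dt)$, for all Lipschitz costs at once. The price of the method is then the number of surviving nodes. For the single-input system $\dot y=Ay+Bu$ with equispaced controls and a suitable tolerance $C\dt^2$, Proposition 3.8 of \cite{SAF} states that
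\begin{equation}\label{claim}
|\cT|\le (M-1)\frac{N(N+1)}2+N+1 .
\end{equation}
This quadratic rate is quoted in later work \cite{KS}.

Lower bounds are known for some related methods. Gaubert, McEneaney and Qu \cite{GMQ} estimate the number of basis functions needed in max-plus approximation. Delimpaltadakis and Gleizer \cite{DG} bound the size of finite abstractions of autonomous systems through rate-distortion theory. Deshpande and How \cite{DH} show that a tree without merging must grow exponentially with the horizon in order to cover the smooth trajectories of a flat system, and they obtain a polynomial size with a pruning which depends on the cost. On the qualitative side, reachable sets under quantized inputs are known to be dense in some cases and lattices in others \cite{BMP}.

The closest results come from streaming algorithms, because a tree with merged nodes is a read-once branching program. Following Ajtai et al.\ \cite{ABJ}, Wang \cite{W} proved that such a program needs width of order $N$ to count the ones in a binary word of length $N$ with error $N/3$, and he obtained the analogous bound for several counters. In control terms these are systems with $A=0$. We know of no sharp bound in the presence of a drift. For Kalman rank $r$, elementary covering and packing arguments only place the smallest first order tree between $N^{r+1}$ and $N^{2r+1}$ nodes.

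The contribution of this paper is to close that gap. For a fixed single-input system and fixed equispaced controls, the smallest tree obtained by merging which is first order accurate for all Lipschitz costs has cardinality of order
\[
N^{\,r+1+H_{r'}},\qquad r'=\rank[AB,A^2B,\dots]\in\{r-1,r\},
\]
where $H_k=\sum_{i=1}^k1/i$ and $H_0=0$. Hence \eqref{claim} is false for large $N$ unless $AB=0$, and no other merging rule can restore it. On the other hand, the optimal exponent is only $r+\log r+O(1)$, and we give a rule which attains it. We also determine the dependence on the number of controls and on the accuracy $\delta$, for small $\delta\gtrsim\dt$. For unevenly spaced controls the arithmetic of the control set enters. For instance, the double integrator has exponent $4$ with the controls $\{0,\frac12,1\}$ and exponent $\frac92$ with $\{0,\frac1{\sqrt2},1\}$.

In the lower bound we take from \cite{ABJ,W} the labelling of nodes by boxes, and from \cite{W} the idea of summing a monotone potential over the state space. The new step is to show that a suitable potential has almost periods in the directions $A^iB$, each at its own scale, and to count nodes by means of these periods. Our constants depend on $(A,B)$ and on the horizon. Rules which select branches by looking at the cost, such as those in \cite{DH} and the statistical pruning of \cite{KS}, are not covered.

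Section \ref{sec:dp} defines pruned trees and their accuracy. Section \ref{sec:main} contains the upper and lower estimates, with an extension to several inputs on a fine control grid. Consequences and examples are given in Section \ref{sec:ex}, and open questions in Section \ref{sec:con}.

\section{Dynamic Programming on a Pruned Tree}\label{sec:dp}

We consider the system
\[
\dot y(s)=Ay(s)+Bu(s),\quad s\in(0,T],\qquad y(0)=x,
\]
where $A\in\R^{d\times d}$, $B\in\R^d\setminus\{0\}$, and the control takes values in a set $U\subset\R$ with $M\ge2$ elements. Let $\dt=T/N$ and $t_n=n\dt$. As in \cite{SAF}, we use the explicit or the implicit Euler scheme. Both can be written as
\begin{equation}\label{euler}
y^{n+1}=Sy^n+\dt\,b\,u^n,\qquad S=I+\dt A_\Delta ,
\end{equation}
with $(A_\Delta,b)=(A,B)$ in the explicit case and $(A_\Delta,b)=(A(I-\dt A)^{-1},(I-\dt A)^{-1}B)$ in the implicit case. A \emph{word} is a sequence $u=(u^0,\dots,u^{n-1})\in U^n$, and $y^n(u)$ is the state it produces.

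After subtracting the discrete trajectory of the constant control $\min U$ and rescaling $B$, we may and do assume that
\[
x=0,\qquad \{0,1\}\subset U\subset[0,1],\qquad\text{so that}\qquad y^n(u)=\dt\sum_{k=0}^{n-1}S^{n-1-k}b\,u^k .
\]
We call $U$ \emph{equispaced} if $U=\{0,\Delta u,\dots,1\}$ with $\Delta u=1/(M-1)$.

All states lie in the subspace $\cR=\operatorname{span}\{A^iB:i\ge0\}$, which is invariant under $A_\Delta$ and $S^{\pm1}$. We set
\[
r=\dim\cR,\qquad
\chi=\begin{cases}1&\text{if $A$ is invertible on $\cR$,}\\0&\text{otherwise,}\end{cases}\qquad r'=\dim A\cR=r-1+\chi .
\]
Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $A$, $B$, $T$ and, where it appears, on the parameter $\kappa$. They do not depend on $N$, on $U$ or on the accuracy. We write $X\asymp Y$ if $cY\le X\le CY$.

Throughout, $N$ is larger than such a constant. For $0\le n\le N$ we then have
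\begin{equation}\label{basic}
|S^{\pm n}|\le C,\qquad |S^{\pm n}-I|\le Cn\dt,\qquad |S^nb-e^{t_nA}B|\le C\dt .
\end{equation}
The vectors $e_i=A_\Delta^ib$ converge to $A^iB$ as $N\to\infty$. Therefore $e_0,\dots,e_{r-1}$ is a basis of $\cR$, and so is $e_1,\dots,e_r$ if $\chi=1$. The $\ell^1$ norm of the coordinates in either basis is equivalent to the Euclidean norm $|\cdot|$, uniformly in $N$.

\subsection{Pruned trees and their accuracy}
A \emph{pruned tree} $\cT$ consists of finite levels $\cT^0,\dots,\cT^N$, where $\cT^0$ contains only the root. Each node $\zeta$ has a position $\eta(\zeta)\in\R^d$. Each $\zeta\in\cT^n$ with $n<N$ has one successor $\zeta_u\in\cT^{n+1}$ for every $u\in U$, and successors may coincide. A word $u\in U^n$ thus leads from the root to a node $\zeta^n(u)$, whose position we denote by $\eta^n(u)$. We assume that every node is reached by some word, and we put $|\cT|=\sum_n|\cT^n|$. No assumption is made on how positions and successors are chosen.

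Given a running cost $L$ and a final cost $g$, the DP recursion on $\cT$ is
\[
W(\zeta)=\min_{u\in U}\{\dt\,L(\eta(\zeta),u,t_n)+W(\zeta_u)\}\quad(\zeta\in\cT^n,\ n<N),\qquad W=g\circ\eta\ \text{ on }\cT^N .
\]
Its value at the root is
\begin{equation}\label{VP}
V^P=\min_{u\in U^N}\Big\{\dt\sum_{n=0}^{N-1}L(\eta^n(u),u^n,t_n)+g(\eta^N(u))\Big\}.
\end{equation}
The value $V$ on the full tree is given by the same formula with $y^n$ in place of $\eta^n$. We say that $\cT$ is \emph{$\delta$-accurate} if
\[
|V^P-V|\le\delta\,(TL_L+L_g)
\]
for all continuous $L$ and $g$ which are Lipschitz in the state, with constants $L_L$ and $L_g$. First order accuracy means $\delta=O(\dt)$. The object of this paper is
\[
\cN(\delta)=\min\{|\cT|:\ \cT\text{ is a $\delta$-accurate pruned tree}\}.
\]

The pruning of \cite{AFS,SAF} will be called the \emph{distance rule}. The children of the nodes of a level are computed by \eqref{euler}, one after another. A child within distance $\ep$ of a node already kept is identified with such a node, and otherwise it is kept. Each step is perturbed by at most $\ep$, so $|\eta^n(u)-y^n(u)|\le CN\ep$ by \eqref{basic}. The resulting tree is therefore $CN\ep$-accurate, as proved in \cite{SAF}.

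Accuracy can be expressed without costs, through the \emph{spread}
\[
\spr(\cT)=\max\{|y^n(u)-y^n(\tilde u)|:\ 0\le n\le N,\ \zeta^n(u)=\zeta^n(\tilde u)\}.
\]

\begin{lemma}\label{lem:spread}
{\rm(i)} If $\cT$ is $\delta$-accurate, then $\spr(\cT)\le C\delta$.

{\rm(ii)} If the position of each node equals $y^n(u)$ for some word $u$ leading to it, then $\cT$ is $\spr(\cT)$-accurate.
\end{lemma}

\begin{proof}
(i) Let $p$ be a coordinate vector of $\R^d$ or its opposite. Take $g(y)=p\cdot y$ and a running cost, independent of $y$, with $L(y,u,t_n)=-(p\cdot S^{N-1-n}b)\,u$. Every word has cost zero on the full tree, so $V=0$, while
\[
V^P=\min_{u\in U^N}p\cdot(\eta^N(u)-y^N(u)).
\]
Since $V^P\ge-\delta$ for all $2d$ choices of $p$, we get $|\eta^N(u)-y^N(u)|\le\sqrt d\,\delta$ for every $u$. If $\zeta^n(u)=\zeta^n(\tilde u)$, we append $N-n$ zeros to both words. They still lead to a common node, hence $|S^{N-n}(y^n(u)-y^n(\tilde u))|\le2\sqrt d\,\delta$, and \eqref{basic} gives the claim.

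(ii) Here $|\eta^n(u)-y^n(u)|\le\spr(\cT)$ for all $n$ and $u$, and it suffices to insert this in \eqref{VP}.
\end{proof}

\begin{rmk}[Smooth costs]
Our lower bounds use accuracy only through Lemma \ref{lem:spread}(i). In its proof one may take $L=-(p\cdot e^{(T-t)A}B)\,u$ instead, which changes the cost of each word by $O(\dt)$. The continuous problem then has value $0$. So, for $\delta\ge\kappa\dt$, the lower bounds hold for every pruned tree which approximates within $\delta$ the exact values of these $2d$ problems. Their costs are smooth and independent of $N$, so the semiconcavity assumptions of \cite{SAF} do not allow smaller trees.
\end{rmk}

\section{Cardinality estimates for TSA with Euler discretization}\label{sec:main}

The control set enters the estimates through a single quantity. For $0<\delta\le1$ we define the \emph{gap}
\[
\gamma(\delta)=\min\Big\{\sum_{l=0}^{m-1}(u^l-\tilde u^l):\ m\ge1,\ u,\tilde u\in U^m,\ \sum_{l=0}^{m-1}(u^l-\tilde u^l)\ge m\delta\Big\}.
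\]
The one-letter words $1$ and $0$ are admissible, so only $m\le1/\delta$ matters and the minimum is attained. The function $\gamma$ is nondecreasing, and $\delta\le\gamma(\delta)\le1$. For equispaced controls $\gamma(\delta)=\Delta u\lceil\delta/\Delta u\rceil$. We also put
\[
\Phi(\delta,\sigma)=N\,\delta^{-(r-1+H_{r-1})}\max\Big\{\frac N\sigma,\ \chi\,\delta^{-1-1/r}\Big\}.
\]
This section proves the following result.

\begin{theorem}\label{thm:main}
Let $\kappa>0$. There are constants $c,K,\delta_0>0$ such that the following holds for $\kappa\dt\le\delta\le\delta_0$.

{\rm(i)} If $U$ is equispaced, then $\cN(\delta)\asymp\Phi(\delta,\max\{\Delta u,\delta\})$, uniformly in $M$.

{\rm(ii)} For every $U$ with $M$ elements,
\[
c\,\Phi\big(\delta,\gamma(K\delta)\big)\le\cN(\delta)\le C_M\,\Phi\big(\delta,\gamma(\delta/C_M)\big),
\]
where $C_M\geq1$ depends only on $A$, $B$, $T$ and $M$.
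\end{theorem}

The exponent has a simple heuristic explanation. During a time $\tau$ the control can displace the state by about $\tau^{i+1}$ along $A^iB$, while a $\delta$-accurate tree can afford an error of about $\delta\tau$. For $i\ge1$ these quantities balance at $\tau=\delta^{1/i}$. The direction $A^iB$ should therefore be resolved with mesh $\delta^{1+1/i}$, and the product of the meshes produces the harmonic number.

We prove the upper estimate first (Theorem \ref{thm:upper}), then the lower estimate (Theorem \ref{thm:lower}), and we match them in Section \ref{sec:arith}.

\subsection{The upper estimate}\label{sec:upper}
We identify $\cR$ with $\R^r$ through the basis $e_0,\dots,e_{r-1}$. Let $e_j^*$ be the dual basis and let $\|\cdot\|$ be the $\ell^1$ norm. Fix $\varepsilon>0$ and $\sigma\in(0,1]$, and suppose that
\begin{equation}\label{near}
\text{for each }u\in U\text{ there is }\bar u\in\sigma\Z\text{ with }|u-\bar u|\le\varepsilon .
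\end{equation}
To each coordinate we assign a period $m_j$ and a mesh $s_j$. For $1\le j\le r-1$ they are
\[
m_j=\lceil\varepsilon^{1/j}/\dt\rceil,\qquad s_j=\varepsilon\,m_j\dt ,
\]
and for $j=0$ they are
\[
m_0=\lceil\varepsilon^{1/r}/\dt\rceil,\qquad
s_0=\begin{cases}\sigma\dt&\text{if }\chi=0,\\ \sigma\dt\big/\lceil\sigma/(\varepsilon m_0)\rceil&\text{if }\chi=1.\end{cases}
\]
Let $\Lambda=\prod_js_j\Z$ and let $\rd$ denote coordinatewise rounding to $\Lambda$. Note that $\dt\,\bar u\,e_0\in\Lambda$.

Let $P_n$ be the matrix whose $j$-th row is
\[
p_j^n=e_j^*\,S^{-(n\bmod m_j)} .
\]
Thus the $j$-th coordinate is transported by the free dynamics and is reset every $m_j$ steps. For $\varepsilon\le 1$ we have $(m_j-1)\dt<\varepsilon^{1/r}$, hence $\|P_n-I\|\le C\varepsilon^{1/r}$. For small $\varepsilon$ the matrices $P_n^{\pm1}$ are therefore uniformly bounded. We define the \emph{key} $q^n(u)\in\Lambda$ of a word by
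\begin{equation}\label{key}
q^0=0,\qquad q^{n+1}=\rd(G_nq^n)+\dt\,\bar u^n e_0,\qquad G_n=P_{n+1}SP_n^{-1}.
\end{equation}

The \emph{key rule} computes the position of each child by \eqref{euler} and its key by \eqref{key}. Among the children with a given key it keeps the first one, and it identifies the others with it. Merging is then a table look-up, and all kept nodes belong to the full tree.

\begin{theorem}\label{thm:upper}
There are constants $\varepsilon_0>0$ and $C_1\ge1$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and \eqref{near} holds, the key rule produces a $C_1\varepsilon$-accurate tree with at most $C_1\Phi(\varepsilon,\sigma)$ nodes.
\end{theorem}

\begin{proof}
We show that $q^n(u)$ stays within $C\varepsilon$ of $P_ny^n(u)$, and then we count the keys.

\emph{Step 1: the input.} Let $a$ be a constant with $\|A_\Delta\|\le a$. For $al\dt\le\frac12$ we have
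\[
S^{-l}e_0=\sum_{k\ge0}\binom{-l}{k}\dt^k e_k,\qquad \Big|\binom{-l}{k}\Big|\le l^k,\qquad\|e_k\|\le a^k .
\]
For $k\le r-1$, the number $e_j^*e_k$ is $1$ if $j=k$ and $0$ otherwise. It follows that
\[
|e_j^*S^{-l}e_0|\le2(al\dt)^j\quad(1\le j\le r-1),\qquad |e_0^*S^{-l}e_0-1|\le2(al\dt)^r .
\]
We apply this with $l=n\bmod m_j\le m_j-1$. By the choice of the periods,
\begin{equation}\label{input}
\|P_ne_0-e_0\|\le C\varepsilon\qquad\text{for all }n .
\end{equation}

\emph{Step 2: the resets.} The $j$-th row of $G_n-I$ is $(p_j^{n+1}S-p_j^n)P_n^{-1}$. If $m_j$ does not divide $n+1$, this row vanishes, and the $j$-th coordinate in \eqref{key} needs no rounding. If $m_j$ divides $n+1$, the row is $e_j^*(S-S^{1-m_j})P_n^{-1}$, of norm at most $Cm_j\dt$, and the rounding error is at most $s_j$.

We have $s_j\le\varepsilon m_j\dt$, except possibly when $j=0$ and $\chi=0$. In that case $A_\Delta\cR$ is a proper subspace of $\cR$ containing $e_1,\dots,e_{r-1}$, so it is their span, and $e_0^*S=e_0^*$. The row $j=0$ of $G_n-I$ then vanishes for every $n$, and this coordinate is never rounded.

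The $j$-th coordinate is reset at most $N/m_j$ times. Writing $\rho^n=\rd(G_nq^n)-G_nq^n$, we obtain
\begin{equation}\label{sums}
\sum_{n<N}\|G_n-I\|\le C,\qquad\sum_{n<N}\|\rho^n\|\le rT\varepsilon .
\end{equation}

\emph{Step 3: accuracy.} The difference $D^n=q^n(u)-P_ny^n(u)$ satisfies $D^0=0$ and
\[
D^{n+1}=G_nD^n+\rho^n+\dt\,(\bar u^ne_0-u^nP_{n+1}e_0).
\]
The last term has norm at most $C\varepsilon\dt$, by \eqref{near} and \eqref{input}. The discrete Gr\"onwall lemma and \eqref{sums} give $\|D^n\|\le C\varepsilon$. By induction on $n$, the node $\zeta^n(u)$ has key $q^n(u)$. Two words leading to the same node thus have states within $C\varepsilon$ of each other, and Lemma \ref{lem:spread}(ii) applies.

\emph{Step 4: cardinality.} The keys lie in a fixed bounded set, so each level has at most $C/\prod_js_j$ nodes. Now $s_j\ge\varepsilon^{1+1/j}$ for $j\ge1$. Moreover $s_0=\sigma\dt$ if $\chi=0$, and $s_0\ge\frac12\min\{\sigma\dt,\varepsilon^{1+1/r}\}$ if $\chi=1$. Summing over the levels gives $|\cT|\le C\Phi(\varepsilon,\sigma)$.
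\end{proof}

\subsection{The lower estimate}\label{sec:lower}
In this subsection $\cT$ is any $\delta$-accurate pruned tree, with $\kappa\dt\le\delta\le1$. We fix a basis $(e_i)_{i\in J}$ of $\cR$, where either $J=\{0,\dots,r-1\}$, or $\chi=1$ and $J=\{1,\dots,r\}$. Coordinates, the $\ell^1$ norm $\|\cdot\|$ and Lebesgue measure on $\cR$ refer to this basis, and $\det S$ is the determinant of $S$ on $\cR$. Let $a$ be a constant with $\|A_\Delta\|\le a$, so that $\|S\|\le e^{a\dt}$.

We first check that the levels of the full tree fill a set of positive volume, up to a distance $O(\dt)$.

\begin{lemma}\label{lem:thick}
There are constants $c_0,C_0>0$ such that, for $N/3\le n\le N$, the set
\[
\{x\in\cR:\ \|x-y^n(u)\|\le C_0\dt\text{ for some }u\in\{0,1\}^n\}
\]
has measure at least $c_0$.
\end{lemma}

\begin{proof}
Let $Y=\{y^n(v):v\in[0,1]^n\}$. Given $v$, we use the standard sum-up rounding
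\[
u^k=\Big\lfloor\sum_{l\le k}v^l\Big\rfloor-\Big\lfloor\sum_{l<k}v^l\Big\rfloor\in\{0,1\}.
\]
The partial sums of $v-u$ lie in $[0,1)$, and $\|S^{k+1}-S^k\|\le C\dt$. Summation by parts gives $\|y^n(v)-y^n(u)\|\le C_0\dt$. Hence the set in the statement contains $Y$.

The set $Y$ is convex and centrally symmetric. By \eqref{basic}, its width in the direction of a unit vector $p\in\cR$ is
\[
\dt\sum_{k<n}|p\cdot S^kb|\ge\int_0^{T/3}|p\cdot e^{tA}B|\,dt-C\dt .
\]
If the integral vanished, $p$ would be orthogonal to all the vectors $A^iB$. So the integral has a positive minimum over the unit sphere of $\cR$, and $Y$ contains a ball of $\cR$ of radius $c$.
\end{proof}

Next we encode each level of $\cT$ in a function whose graph consists of cones, at most one for each node.

\begin{proposition}\label{prop:pot}
There are points $x_\zeta\in\cR$ and numbers $w_\zeta>0$ such that the functions
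\begin{equation}\label{phi}
\varphi_n(x)=\max_{\zeta\in\cT^n}\big(w_\zeta-e^{-at_n}\|x-x_\zeta\|\big)_+,\qquad x\in\cR,
\end{equation}
have the following properties.

{\rm(a)} $0\le\varphi_n\le C\delta$, and $\varphi_n(x)=0$ for $\|x\|\ge C$.

{\rm(b)} $\varphi_{n+1}(Sx+\dt\,bu)\ge\varphi_n(x)$ for all $x\in\cR$, $u\in U$ and $n<N$.

{\rm(c)} The set $\{\varphi_n>0\}$ has measure at least $c_0$ for $n\ge N/3$.
\end{proposition}

\begin{proof}
For $\zeta\in\cT^n$, let $\prod_{i\in J}[\alpha_i(\zeta),\beta_i(\zeta)]$ be the smallest coordinate box containing
\[
Z_\zeta=\{S^{-n}y^n(u):\ \zeta^n(u)=\zeta\}.
\]
We set
\[
x_\zeta=S^n\alpha(\zeta),\qquad w_\zeta=2C_0\dt+\sum_{i\in J}\big(\beta_i(\zeta)-\alpha_i(\zeta)\big).
\]
The points $x_\zeta$ are bounded. Lemma \ref{lem:spread}(i) and $\dt\le\delta/\kappa$ give $w_\zeta\le C\delta$. This proves (a).

Let $\zeta'$ be the successor of $\zeta$ under the control $u$, and put $v=\dt\,S^{-n-1}bu$. Then $Z_\zeta+v\subset Z_{\zeta'}$. Hence $\alpha(\zeta')\le\alpha(\zeta)+v$ and $\beta(\zeta')\ge\beta(\zeta)+v$ coordinatewise, and therefore
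\[
\|\alpha(\zeta)+v-\alpha(\zeta')\|\le w_{\zeta'}-w_\zeta .
\]
Applying $S^{n+1}$, we get $\|Sx_\zeta+\dt\,bu-x_{\zeta'}\|\le e^{at_{n+1}}(w_{\zeta'}-w_\zeta)$. The triangle inequality now yields
\[
e^{-at_{n+1}}\|Sx+\dt\,bu-x_{\zeta'}\|\le e^{-at_n}\|x-x_\zeta\|+w_{\zeta'}-w_\zeta ,
\]
which proves (b).

Finally $\varphi_0(0)=2C_0\dt$, so (b) gives $\varphi_n(y^n(u))\ge2C_0\dt$ for every word $u$. Since $\varphi_n$ is $1$-Lipschitz, (c) follows from Lemma \ref{lem:thick}.
\end{proof}

The functions $\varphi_n$ do not decrease along any trajectory, and yet they remain of size $\delta$. This forces them to be almost periodic. To measure this, put
\[
\omega(\xi)=\sum_{N/3\le n\le2N/3}\int_\cR|\varphi_n(x+\xi)-\varphi_n(x)|\,dx,\qquad\xi\in\cR .
\]
By translation invariance of the measure, $\omega(\xi+\xi')\le\omega(\xi)+\omega(\xi')$.

\begin{proposition}\label{prop:period}
There is a constant $C_2$ such that, for $1\le m\le N/3$ and $u,\tilde u\in U^m$,
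\[
\omega\big(S^{-m}(y^m(u)-y^m(\tilde u))\big)\le C_2\,m\,\delta .
\]
\end{proposition}

\begin{proof}
Let $\xi=S^{-m}(y^m(u)-y^m(\tilde u))$. The word $u$ applied from $x$ and the word $\tilde u$ applied from $x+\xi$ end at the same point. By property (b),
\[
\varphi_{n+m}(S^mx+y^m(u))\ge\max\{\varphi_n(x),\varphi_n(x+\xi)\}.
\]
Put $E_n=|\det S|^{-n}\int\varphi_n$. We integrate in $x$ and use $\max\{f,f'\}=\frac12(f+f'+|f-f'|)$ to obtain
\[
E_{n+m}-E_n\ge\tfrac12|\det S|^{-n}\int_\cR|\varphi_n(x+\xi)-\varphi_n(x)|\,dx .
\]
We have $|\det S|^{\pm n}\le C$, and $0\le E_n\le C\delta$ by (a). When we sum over $N/3\le n\le2N/3$, the left-hand side telescopes and leaves at most $m$ terms with a positive sign. The sum is therefore at most $Cm\delta$.
\end{proof}

A function of the form \eqref{phi} can have short almost periods only if it contains many cones.

\begin{proposition}\label{prop:count}
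There is a constant $K_0$ with the following property. Suppose that for each $i\in J$ we are given $s_i>0$ and $\xi_i\in\cR$ such that
\begin{equation}\label{cond}
\|\xi_i-s_ie_i\|\le s_i/2,\qquad\omega(\xi_i)\le Ns_i/K_0 .
\end{equation}
Then $|\cT|\ge cN/\prod_{i\in J}s_i$.
\end{proposition}

\begin{proof}
Let $\varphi_n(x)>0$ and let $\zeta$ attain the maximum in \eqref{phi}. Suppose that $x$ lies outside the box $x_\zeta+\prod_i(-s_i,s_i)$. Then, for some $i$, the $i$-th coordinate of $x-x_\zeta$ has modulus at least $s_i$. For a suitable sign we have $\|x\pm s_ie_i-x_\zeta\|=\|x-x_\zeta\|-s_i$, and so
\[
\varphi_n(x\pm\xi_i)\ge\varphi_n(x)+e^{-aT}s_i/2 .
\]
We bound the measure of the set of such points by Markov's inequality. The remaining points of $\{\varphi_n>0\}$ lie in $|\cT^n|$ boxes. For $n\ge N/3$, property (c) gives
\[
c_0\le2^r|\cT^n|\prod_{i\in J}s_i+\sum_{i\in J}\frac{4e^{aT}}{s_i}\int_\cR|\varphi_n(x+\xi_i)-\varphi_n(x)|\,dx .
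\]
There are at least $N/4$ levels with $N/3\le n\le2N/3$. Summing over them, we find
\[
\frac{c_0N}4\le2^r|\cT|\prod_{i\in J}s_i+\frac{4re^{aT}N}{K_0}.
\]
It suffices to take $K_0=32re^{aT}/c_0$.
\end{proof}

It remains to construct the almost periods.

\begin{theorem}\label{thm:lower}
Let $\kappa>0$. There are constants $c,K,\delta_0>0$ such that, for $\kappa\dt\le\delta\le\delta_0$, every $\delta$-accurate pruned tree satisfies $|\cT|\ge c\,\Phi(\delta,\gamma(K\delta))$.
\end{theorem}

\begin{proof}
We take $C_2$ and $K_0$ valid for each admissible choice of $J$, and we put $K=\max\{1,K_0C_2/T\}$. The second condition in \eqref{cond} then holds as soon as there is an $m$ with
\begin{equation}\label{budget}
\omega(\xi_i)\le C_2m\delta\qquad\text{and}\qquad s_i\ge K\delta\,m\dt .
\end{equation}
The constant $\delta_0\le1/K$ is chosen after $K$. Recall that $\dt\le\delta/\kappa$.

\emph{The direction $e_0$.} Let $u,\tilde u\in U^m$ attain the gap $\gamma=\gamma(K\delta)$, so that $\gamma\ge K\delta m$. Put
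\[
s_0=\gamma\dt,\qquad\xi_0=s_0S^{-1}b=\sum_{l=0}^{m-1}S^{-1}\big(y^1(u^l)-y^1(\tilde u^l)\big).
\]
We apply Proposition \ref{prop:period} to each pair of one-letter words and use the subadditivity of $\omega$. This gives $\omega(\xi_0)\le C_2m\delta$, so \eqref{budget} holds. Moreover $\|\xi_0-s_0e_0\|\le C\dt\,s_0\le s_0/2$.

\emph{The directions $e_i$ with $i\ge1$.} Put
\[
k=\lceil2(K\delta)^{1/i}/\dt\rceil,\qquad\tau=k\dt,\qquad m=2^ik .
\]
Then $\tau^i\ge2^iK\delta$ and $\tau\le C\delta^{1/i}$. In particular $m\le N/3$ if $\delta_0$ is small. We use the classical Prouhet--Thue--Morse signs, each repeated $k$ times. They are the coefficients of
\[
\Theta(z)=(1+z+\dots+z^{k-1})\prod_{l=0}^{i-1}\big(z^{2^lk}-1\big),
\]
a polynomial of degree $m-1$ all of whose coefficients are $\pm1$. Hence there are words $u,\tilde u\in\{0,1\}^m$ with $y^m(u)-y^m(\tilde u)=\dt\,\Theta(S)b$. We set $\xi_i=\dt\,S^{-m}\Theta(S)b$, so that $\omega(\xi_i)\le C_2m\delta$ by Proposition \ref{prop:period}.

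For $1\le j\le m$, the estimates \eqref{basic} give
\[
\dt\sum_{l<j}S^l=j\dt\,(I+O(\tau)),\qquad S^j-I=j\dt\,A_\Delta(I+O(\tau)),\qquad S^{-m}=I+O(\tau).
\]
Therefore
\[
\|\xi_i-s_ie_i\|\le C\tau s_i,\qquad\text{where }\ s_i=2^{i(i-1)/2}\,\tau^{i+1}.
\]
For small $\delta_0$ this is the first condition in \eqref{cond}. Since $s_i\ge2^iK\delta\tau=K\delta\,m\dt$, we also have \eqref{budget}. Finally, $s_i\le C\delta^{1+1/i}$.

\emph{Conclusion.} Proposition \ref{prop:count} with $J=\{0,\dots,r-1\}$ gives
\[
|\cT|\ge c\,\frac{N^2}{\gamma(K\delta)}\,\delta^{-(r-1+H_{r-1})}.
\]
If $\chi=1$, the choice $J=\{1,\dots,r\}$ also gives $|\cT|\ge cN\delta^{-(r+H_r)}$. These are the two terms of $\Phi$.
\end{proof}

\subsection{Estimate for an arbitrary discrete control set}\label{sec:arith}
Theorem \ref{thm:upper} requires an arithmetic progression close to $U$, whereas Theorem \ref{thm:lower} involves the gap. The next lemma connects the two. It is a transference statement of the kind familiar in Diophantine approximation \cite[Chapter V]{Ca}, and we include a proof.

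\begin{lemma}\label{lem:transfer}
There is $Q\ge2$, depending only on $M$, with the following property. For each $\delta\in(0,1]$ there is $\sigma$ with $\gamma(\delta)/(2Q)\le\sigma\le1$ such that every $u\in U$ lies within $Q\delta$ of $\sigma\Z$.
\end{lemma}

\begin{proof}
Let $k=M-1$, and let $\theta\in\R^k$ list the nonzero controls. For $z\in\Z^k\setminus\{0\}$, the number $|\theta\cdot z|$ is the difference of the sums of two words of length $|z|_1$, padded with zeros. Hence
\begin{equation}\label{dich}
|\theta\cdot z|<\delta|z|_1\qquad\text{or}\qquad|\theta\cdot z|\ge\gamma(\delta).
\end{equation}
Put $Q=2k^{3/2}2^{k(k-1)/4}$ and consider on $\R^k$ the norm $\|z\|_*=\max\{|\theta\cdot z|,Q\delta|z|_1\}$.

By John's theorem, this norm is within a factor $\sqrt k$ of a Euclidean norm. Every lattice of rank $k$ in a Euclidean space has a basis for which the product of the lengths is at most $2^{k(k-1)/4}$ times the covolume \cite[Section 1]{LLL}. Let $z_1,\dots,z_k$ be such a basis of $\Z^k$. Cramer's rule and Hadamard's inequality give
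\begin{equation}\label{red}
\sum_i|a_i|\,\|z_i\|_*\le\frac Q2\,\Big\|\sum_ia_iz_i\Big\|_*\qquad\text{for all real }a_1,\dots,a_k .
\end{equation}

Let $\sigma_0=\gamma(\delta)/Q$. Define $p\in\Z^k$ by requiring $p\cdot z_i$ to be an integer nearest to $\theta\cdot z_i/\sigma_0$. In both cases of \eqref{dich},
\[
|(\theta-\sigma_0p)\cdot z_i|\le\min\{|\theta\cdot z_i|,\sigma_0\}\le\|z_i\|_*/Q .
\]
By \eqref{red}, the vector $\theta-\sigma_0p$ has dual norm at most $\frac12$. The dual unit ball is the convex hull of $\pm\theta$ and $[-Q\delta,Q\delta]^k$. Therefore
\[
\theta-\sigma_0p=\alpha\theta+\beta,\qquad|\alpha|\le\tfrac12,\quad|\beta|_\infty\le Q\delta/2 .
\]
With $\sigma=\sigma_0/(1-\alpha)$ we get $|\theta-\sigma p|_\infty\le Q\delta$ and $\sigma_0/2\le\sigma\le2\sigma_0\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds follow from Theorem \ref{thm:lower}. In case (i) we use that $\gamma(K\delta)\le2K\max\{\Delta u,\delta\}$.

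For the upper bounds we apply Theorem \ref{thm:upper} with $\varepsilon=\delta/C_1$. In case (i), condition \eqref{near} holds with $\sigma=\max\{\Delta u,\varepsilon\}$. In case (ii), Lemma \ref{lem:transfer} applied to $\varepsilon/Q$ provides \eqref{near} with some $\sigma\ge\gamma(\varepsilon/Q)/(2Q)$. We conclude by the monotonicity of $\gamma$.
\end{proof}

\subsection{Several inputs on a fine control grid}
If the control step does not exceed the accuracy, arithmetic plays no role, and the proofs extend to several inputs. In this subsection only, $B\in\R^{d\times\mu}\setminus\{0\}$ and $U=\{0,\Delta u,\dots,1\}^\mu$. Let $\cR_i$ be the range of $[B,\dots,A^iB]$, and let $\cR=\bigcup_i\cR_i$. We put $n_0=\dim\cR_0$ and $n_i=\dim\cR_i-\dim\cR_{i-1}$.

\begin{proposition}\label{prop:multi}
Let $\kappa>0$. There is $\delta_0>0$ such that, if $\kappa\dt\le\delta\le\delta_0$ and $\Delta u\le\delta$,
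\[
\cN(\delta)\asymp N\,(N/\delta)^{n_0}\prod_{i\ge1}\delta^{-n_i(1+1/i)} .
\]
\end{proposition}

\begin{proof}
For each $i$ we select $n_i$ columns of $A^iB$, called vectors of order $i$, so that those of order at most $i$ form a basis of $\cR_i$. For large $N$, the corresponding columns of the matrices $A_\Delta^ib$ form a uniformly conditioned basis of $\cR$. The range of $[b,\dots,A_\Delta^ib]$ is $\cR_i$ for the explicit scheme and $(I-\dt A)^{-i-1}\cR_i$ for the implicit one. By comparing dimensions, this range is spanned by the new basis vectors of order at most $i$.

Lemma \ref{lem:spread} and Propositions \ref{prop:pot}--\ref{prop:count} do not use that the input is scalar. In Lemma \ref{lem:thick} we round each input separately, and the width of $Y$ becomes a sum over the columns of $b$. For each basis vector we use the words of Theorem \ref{thm:lower} in the corresponding input, with the other inputs equal to zero. This gives \eqref{cond} with a mesh at most $C\delta\dt$ for order $0$, and at most $C\delta^{1+1/i}$ for order $i\ge1$. Proposition \ref{prop:count} yields the lower bound.

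For the upper bound, a coordinate of order $0$ receives the period $m_j=1$, and one of order $i\ge1$ the period $m_j=\lceil\varepsilon^{1/i}/\dt\rceil$. All meshes are $s_j=\varepsilon m_j\dt$. In \eqref{key} we replace $\dt\,\bar u^ne_0$ by $\rd(\dt\,bu^n)$. This rounding error is $O(\varepsilon\dt)$, because $bu^n$ has only coordinates of order $0$. A coordinate functional of order $i$ annihilates $A_\Delta^kb$ for $k<i$, so Step 1 of Theorem \ref{thm:upper} gives $P_nb=b+O(\varepsilon)$. Steps 2--4 then give a $C\varepsilon$-accurate tree with at most $CN/\prod_js_j$ nodes, and we take $\varepsilon=\delta/C$.
\end{proof}

\section{Consequences and examples}\label{sec:ex}

We return to a scalar control. In this section $U$ is fixed, $N\to\infty$, and the constants may depend on all the fixed data.

\subsection*{Equispaced controls}
Taking $\delta=\kappa\dt$ in Theorem \ref{thm:main}(i) gives the exponent announced in the introduction.

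\begin{corollary}\label{cor:first}
If $U$ is equispaced, then $\cN(\kappa\dt)\asymp N^{r+1+H_{r'}}$ for every $\kappa>0$.
\end{corollary}

We can now compare the distance rule with the optimum.

\begin{corollary}\label{cor:dist}
Let $U$ be equispaced, and let $\cT$ be produced by the distance rule, with the children examined in any order. If $\ep=C_*\dt^2$ for a fixed $C_*>0$, then
\[
cN^{r+1+H_{r'}}\le|\cT|\le CN^{r+1+r'} .
\]
If $r'=1$, the condition $\ep=O(\dt^2)$ is also necessary for the distance rule to be first order accurate.
\end{corollary}

\begin{proof}
For $\ep=C_*\dt^2$ the tree is $C\dt$-accurate, so Corollary \ref{cor:first} gives the lower bound. For any $\ep$, the nodes of a level belong to the full tree and are more than $\ep$ apart. They lie in a bounded subset of $\cR$. If $\chi=0$, then $e_0^*y^n(u)=\dt\sum_ku^k$, so they lie on at most $N(M-1)+1$ parallel hyperplanes of $\cR$. In both cases a packing argument gives
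\[
|\cT|\le CN^{1+r-r'}(1+1/\ep)^{r'} .
\]
This proves the upper bound. If $r'=1$ and the tree is first order accurate, comparison with Corollary \ref{cor:first} gives $1+1/\ep\ge cN^2$.
\end{proof}

Thus the distance rule has optimal order when $r'\le1$. It keeps $\asymp N^3$ nodes for $\dot y=-y+u$, and $\asymp N^4$ nodes for the double integrator. Table \ref{tab} lists some further cases.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
System & $r$ & $r'$ & Optimal exponent & Packing bound\\
\midrule
$\dot y=u$ & 1 & 0 & $2$ & $2$\\
$\dot y=-y+u$ & 1 & 1 & $3$ & $3$\\
$\ddot y=u$ & 2 & 1 & $4$ & $4$\\
$\ddot y=-y+u$ & 2 & 2 & $9/2$ & $5$\\
$y^{(3)}=u$ & 3 & 2 & $11/2$ & $6$\\
$y^{(4)}=u$ & 4 & 3 & $41/6$ & $8$\\
\bottomrule
\end{tabular}
\medskip
\caption{Exponents of $N$ for first order trees with fixed equispaced controls. The last column is the upper bound for the distance rule in Corollary \ref{cor:dist}.}
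\label{tab}
\end{table}

\begin{rmk}[The quadratic bound]
If $AB\ne0$, then $r'\ge1$, and the exponent in Corollary \ref{cor:dist} is at least $3$. So \eqref{claim} fails for large $N$, whatever the constant $C_*$. The argument in \cite{SAF} joins two words with the same sum by a chain of modifications, each of which moves the state by $O(\dt^2)$. However, being within distance $\ep$ is not a transitive relation. For the double integrator, the words $(1,0,\dots,0)$ and $(0,\dots,0,1)$ of length $n$ end at distance $(n-1)\dt^2$. The error estimates of \cite{SAF} do not rely on \eqref{claim}.
\end{rmk}

We can also say what accuracy a tree of quadratic size may have.

\begin{corollary}
Consider a sequence of $\delta_N$-accurate pruned trees with $O(N^2)$ nodes. If $r\ge2$, then $\liminf\delta_N>0$. If $r=1$ and $AB\ne0$, then $\delta_N\ge cN^{-1/2}$ for large $N$, and this rate is attained when $U$ is equispaced.
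\end{corollary}

\begin{proof}
Let $\delta=\max\{\delta_N,\dt\}$. If $\delta\le\delta_0$, Theorem \ref{thm:lower} and $\gamma\le1$ give $|\cT|\ge cN^2\delta^{-2}$ in the first case, and $|\cT|\ge cN\delta^{-2}$ in the second. Both lower bounds on $\delta_N$ follow. The last assertion is Theorem \ref{thm:main}(i) with $\delta=N^{-1/2}$.
\end{proof}

\subsection*{Unevenly spaced controls}
Let $\nu$ be the dimension of the vector space spanned by $U$ over $\mathbb Q$. For equispaced controls $\nu=1$.

\begin{corollary}
If the elements of $U$ are algebraic numbers, then for every $\kappa>0$
\[
\cN(\kappa\dt)=N^{\,r+1+H_{r-1}+\max\{1-1/\nu,\ \chi/r\}+o(1)} .
\]
The same formula holds, with $\nu=M-1$, for almost every choice of the $M-2$ controls in $(0,1)$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}(ii), it suffices to show that $\gamma(\delta)=\delta^{1-1/\nu+o(1)}$ as $\delta\to0$. Choose in $U$ a basis $\theta=(1,\theta_2,\dots,\theta_\nu)$ of its span over $\mathbb Q$. For each $\beta>0$ there is $c_\beta>0$ such that
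\begin{equation}\label{schmidt}
|\theta\cdot z|\ge c_\beta|z|_\infty^{1-\nu-\beta}\qquad\text{for all }z\in\Z^\nu\setminus\{0\}.
\end{equation}
For algebraic $\theta$ this is Schmidt's theorem \cite{Sc}. For almost every $\theta$ it follows from the Borel--Cantelli lemma.

Let the gap $\gamma=\gamma(\delta)$ be attained by words of length $m$, so that $m\le\gamma/\delta$. Clearing denominators, we have $D\gamma=\theta\cdot z$ with a fixed integer $D$ and $0<|z|_\infty\le Cm$. Then \eqref{schmidt} gives $\gamma\ge c(\gamma/\delta)^{1-\nu-\beta}$, that is, $\gamma\ge c\,\delta^{1-1/(\nu+\beta)}$.

Conversely, let $Z=\lfloor(c_\beta/(\nu\delta))^{1/(\nu+\beta)}\rfloor$. By the pigeonhole principle there is an integer vector $z\ne0$ with $|z|_\infty\le Z$ and $|\theta\cdot z|\le\nu Z^{1-\nu}$. By \eqref{schmidt} we have $|\theta\cdot z|\ge\delta\nu Z\ge\delta|z|_1$. So $|\theta\cdot z|$ is admissible in the definition of the gap, and $\gamma\le C\delta^{(\nu-1)/(\nu+\beta)}$. Since $\beta$ is arbitrary, the claim follows.
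\end{proof}

For the double integrator the exponent is $5-1/\nu$. Moving the middle control of $\{0,\frac12,1\}$ to $1/\sqrt2$ therefore multiplies the optimal cardinality by $N^{1/2+o(1)}$.

\subsection*{The heat equation}
Consider Test 1 of \cite{SAF} with $d$ interior grid points $x_i=i/(d+1)$. The matrix $A$ is a positive multiple of $\operatorname{tridiag}(1,-2,1)$, and $B_i=x_i-x_i^2$. The eigenvalues of $A$ are simple and nonzero, with eigenvectors $(\sin k\pi x_i)_i$ for $1\le k\le d$. The vector $AB$ is a nonzero multiple of $(1,\dots,1)$. The sum $\sum_i\sin k\pi x_i$ equals $\cot\frac{k\pi}{2(d+1)}\ne0$ for odd $k$ and vanishes for even $k$. Hence $r=r'=\lceil d/2\rceil$, and for equispaced controls the optimal exponent is
\[
\lceil d/2\rceil+1+H_{\lceil d/2\rceil}.
\]
This is an asymptotic statement for fixed $d$, and it does not predict the cardinality at practical values of $N$ when $d=100$. We only observe that the growth factors reported in \cite[Table 1]{SAF} for successive halvings of $\dt$ are $4.70$, $8.51$ and $34.67$, whereas a quadratic law would give $4$.

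\section{Conclusion and future work}\label{sec:con}

For single-input linear dynamics, we have determined how many nodes must survive merging if the tree is to be accurate for all Lipschitz costs. For equispaced controls the estimate is sharp up to constant factors in the whole range $\kappa\dt\le\delta\le\delta_0$. For other control sets it is sharp up to constant factors in the cardinality and in the accuracy. The saving over the packing bound comes from rounding the direction $A^iB$ only once in each time interval of length $\delta^{1/i}$.

Three questions remain open. For $r'\ge2$ we do not know where the distance rule lies between the two bounds of Corollary \ref{cor:dist}. We have not determined the optimal size for accuracies $\delta\ll\dt$, which are relevant to high-order schemes. For several inputs, we have treated only control grids with $\Delta u\le\delta$. In addition, the key rule has not been tested numerically, and for large $r$ an implementation will have to cope with the poor conditioning of the Krylov basis.

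\end{document}
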